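# Relaxed Methods with Regularization for Minimization Problems and Asymptotically Strict Pseudocontractions without a Common Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration that alternates an implicit relaxed gradient projection step for a smooth convex functional with a Mann step for the $n$th power of a uniformly continuous asymptotically strict pseudocontraction $S$ in the intermediate sense. The domain is a bounded closed convex subset of a Hilbert space, the step sizes are constant, and no fixed point of $S$ is assumed to be a minimizer. We first prove that the iterates are an almost periodic sequence plus a weakly null sequence. For this we assume that the orbits of $S$ are relatively compact, that they approach their limit set at a uniform square summable rate, and that the usual error and regularization sequences are summable. The rate condition is sharp, even in the plane. For strongly convex functionals, relative compactness of the orbits is the exact condition: it gives norm convergence to an almost periodic sequence with no rate assumption, and without it the Cesàro means fail to converge weakly for some functional. For measure preserving composition operators and strongly convex integral functionals, the means of the explicit method converge nevertheless, by the Host–Kra theorem. Finally, with an extragradient correction the iteration can reproduce any self-map of a Euclidean ball that is sufficiently $C^2$-close to the identity.

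## 1. Introduction

Asymptotically nonexpansive mappings go back to Goebel and Kirk [1]. Since the work of Schu [2], their fixed points have been approximated by iterations that use the power $S^n$ at step $n$. The class was enlarged by Bruck et al. [3] and by Kim and Xu [4], and Sahu et al. [5] combined the two extensions.

*Definition 1.* Let $C$ be a subset of a real Hilbert space $H$. A mapping $S:C\to C$ is an asymptotically $\kappa$-strict pseudocontraction in the intermediate sense if $\kappa\in[0,1)$ and there are nonnegative null sequences $\{\gamma_n\}$, $\{c_n\}$ such that, for all $x,y\in C$ and $n\ge1$,
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(x-S^nx)-(y-S^ny)\|^2+c_n. \tag{1}$$

Let $f$ be a smooth convex functional, let $\Gamma$ be its set of minimizers on $C$, and put $\nabla f_\alpha=\nabla f+\alpha I$. Ceng et al. [6] proposed the scheme
$$\begin{aligned}
y_n&=P_C\big(x_n-\lambda_n\mu_n\nabla f_{\alpha_n}(x_n)-\lambda_n(1-\mu_n)\nabla f_{\alpha_n}(y_n)\big),\\
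t_n&=P_C\big(x_n-\lambda_n\nabla f_{\alpha_n}(y_n)-\lambda_n(1-\mu_n)\nabla f_{\alpha_n}(t_n)\big),\\
x_{n+1}&=(1-\sigma_n-\beta_n)t_n+\sigma_nQt_n+\beta_nS^nt_n,
\end{aligned}\tag{2}$$
where $Q$ is a contraction. They proved weak convergence for bounded $C$, uniformly continuous $S$, summable $\alpha_n,\sigma_n,\gamma_n,c_n$ and suitable step sizes, assuming that $\operatorname{Fix}(S)\cap\Gamma\ne\emptyset$.

This last assumption says that the fixed point constraint does not raise the minimum of $f$. It can seldom be checked in advance, and a small change of $f$ can destroy it. For two projections, the behavior without a common point is classical [7, 8]. For a fixed averaged mapping in place of $S^n$, one can apply Opial's theorem [9] to its composition with a gradient projection step. With powers, there may be no point fixed by all the steps. A plane rotation already shows that the iterates can oscillate forever.

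The closest earlier results concern two other problems. The first is the behavior of contractive evolutions under periodic forcing [10] or almost periodic forcing [11–13]. Perturbations of contractive evolutions are usually required to be summable; see [14]. The second is the convergence of entangled averages of linear products $S^nB_1S^nB_2\cdots S^n$, which holds under compactness assumptions and can fail without them [15].

Our purpose is to determine what the method does when no common solution is assumed. We take constant step sizes and omit the extragradient correction $t_n$:
$$\begin{aligned}
y_n&=P_C\big(x_n-\lambda\mu\nabla f_{\alpha_n}(x_n)-\lambda(1-\mu)\nabla f_{\alpha_n}(y_n)\big),\\
x_{n+1}&=(1-\sigma_n-\beta)y_n+\sigma_nQy_n+\beta S^ny_n .
\end{aligned}\tag{3}$$

Section 3 proves weak convergence to an almost periodic sequence for convex $f$, under compactness and rate conditions on the orbits of $S$. Neither $C$ nor the sequence of iterates need be compact. The required rate is square summability, and it is optimal. Section 4 shows that compactness of the orbits is necessary and sufficient when $f$ ranges over strongly convex functionals. Section 5 relates a noncompact case to the multiple ergodic theorem of Host and Kra [16] and Ziegler [17]. Section 6 shows that our convergence theorems fail if the correction $t_n$ is kept.

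Our construction of the limit combines Edelstein's asymptotic center [18] with a minimality argument of the kind used in [11, 19]. The planar example in Section 3 is in the spirit of the oscillating regularization paths in [20]. That extragradient-type steps need not be nonexpansive was shown in [21, 22], also by interpolating prescribed data.

## 2. Preliminaries

In what follows, $C\subset H$ is nonempty, bounded, closed and convex, with diameter $D$. The mapping $S:C\to C$ is uniformly continuous and satisfies (1). The functional $f$ is convex and differentiable on $C$, with
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge L^{-1}\|\nabla f(x)-\nabla f(y)\|^2,\qquad x,y\in C. \tag{4}$$
This holds whenever $f$ is convex on $H$ with $L$-Lipschitz gradient [23]. In (3), $x_1\in C$, the mapping $Q:C\to C$ is arbitrary, and
$$0<\lambda L<2,\quad 0\le\mu\le1,\quad 0<\beta<1-\kappa,\quad \alpha_n\ge0,\quad 0\le\sigma_n\le1-\beta,\quad \alpha_n,\sigma_n\to0 .$$
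The equation for $y_n$ is a strongly monotone Lipschitz variational inequality, so it has a unique solution. The case $\mu=1$, $\alpha_n=\sigma_n=0$ is called the *basic method*.

The *means* of a sequence are its Cesàro means. A sequence is *almost periodic* if it has the form $\psi(h^n)$, where $h$ generates a dense subgroup of a compact group and $\psi$ is norm continuous. Its means converge in norm to the Haar integral of $\psi$. If it has a weak limit, it is constant.

Put
$$V_n=(1-\beta)I+\beta S^n,\quad e_n=\gamma_nD^2+c_n,\quad \theta=\beta(1-\kappa-\beta),\quad \ell=\frac{1+\kappa}{1-\kappa}.$$

**Lemma 2** (cf. [5]). *The powers of $S$ are uniformly equicontinuous. For $x,y\in C$,*
$$\|S^nx-S^ny\|\le\ell\|x-y\|+\sqrt{e_n/(1-\kappa)}, \tag{5}$$
$$\|V_nx-V_ny\|^2\le\|x-y\|^2-\theta\|(x-S^nx)-(y-S^ny)\|^2+e_n. \tag{6}$$

*Proof.* Let $a=\|x-y\|$ and $b=\|S^nx-S^ny\|$. From (1) we get $(a+b)(b-\ell a)\le e_n/(1-\kappa)$, which implies (5). Equicontinuity follows because $e_n\to0$ and each power is uniformly continuous. For (6), combine (1) with the identity
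$$\|(1-\beta)u+\beta v\|^2=(1-\beta)\|u\|^2+\beta\|v\|^2-\beta(1-\beta)\|u-v\|^2 .\qquad∎$$

For $x\in C$, let $Gx$ be the solution $y$ of $y=P_C(x-\lambda\mu\nabla f(x)-\lambda(1-\mu)\nabla f(y))$. Then $\operatorname{Fix}(G)=\Gamma$.

**Lemma 3.** *There is $\nu>0$ such that*
$$\|Gx-Gy\|^2\le\|x-y\|^2-\nu\|(x-Gx)-(y-Gy)\|^2 . \tag{7}$$
*The Lipschitz constant $q\le1$ of $G$ is less than $1$ if $f$ is strongly convex. For some $\delta_n=O(\alpha_n+\sigma_n)$, the sequences (3) satisfy*
$$\|y_n-Gx_n\|\le\delta_n,\qquad \|x_{n+1}-V_ny_n\|\le\delta_n, \tag{8}$$
$$\|x_{n+1}-V_nGz\|\le q\|x_n-z\|+2\delta_n+\sqrt{e_n},\qquad z\in C. \tag{9}$$

*Proof.* Write $G=JF$, where $F=I-\lambda\mu\nabla f$ and $J$ is the resolvent of $\lambda(1-\mu)\nabla f+N_C$, with $N_C$ the normal cone. The mapping $J$ is firmly nonexpansive, and (4) gives
$$\|Fx-Fy\|^2\le\|x-y\|^2-\lambda\mu(2-\lambda\mu L)\langle\nabla f(x)-\nabla f(y),x-y\rangle .$$
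Both factors therefore satisfy an inequality of the form (7), and so does their product. For strongly convex $f$, the factor $F$ is a strict contraction if $\mu>0$, and $J$ is one if $\mu<1$.

Since $y_n=J\big(Fx_n-\lambda\alpha_n(\mu x_n+(1-\mu)y_n)\big)$ and $C$ is bounded, (8) holds. Inequality (9) follows from (6) and (8). ∎

The next lemma is a standard fact about compact semigroups (cf. [24]), adapted to our setting. Let $A$ be the set of all norm cluster points of orbits of $S$, and put
$$\varepsilon_n=\sup_{x\in C}\operatorname{dist}(S^nx,A).$$

**Lemma 4.** *Suppose that every orbit of $S$ is relatively compact. Let $K$ be the set of cluster points of $\{S^n\}$ in the topology of pointwise norm convergence.*

(i) *$K$ is a compact abelian group under composition. If $R$ is its identity and $g_n=S^nR=g_1^n$, then every nonempty open subset of $K$ contains $g_n$ for infinitely many $n$.*

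(ii) *For $g\in K$, the mapping $g$ is $\ell$-Lipschitz and $I-g$ is monotone. Inequality (6) holds with $g$, $W_g:=(1-\beta)I+\beta g$ and $0$ in place of $S^n$, $V_n$ and $e_n$.*

(iii) *$S^n-g_n\to0$ uniformly on compact subsets of $C$, and $\|S^nx-g_nx\|\le(1+\ell)\varepsilon_n$ for all $x\in C$.*

*Proof.* The pointwise closure of $\{S^n\}$ is compact by Tychonoff's theorem and equicontinuous by Lemma 2. It is therefore a commutative semigroup on which composition and evaluation are jointly continuous. The set $K$ is a nonempty closed ideal in it.

Let $h\in K$. By compactness, $h\in S^nK$ for every $n$, and passing to a limit gives $h\in gK$ for every $g\in K$. Hence $K$ is a group, and inversion is continuous by compactness. The cluster points of $(S^n,g_n)$ are the pairs $(g,gR)=(g,g)$ with $g\in K$. This proves (i) and, by equicontinuity, the first part of (iii).

Each $g\in K$ satisfies (1) with $\gamma_n=c_n=0$, which gives (ii). Finally, a point of $A$ has the form $gx$ and is fixed by $R$. Since $S^nx-g_nx=(I-R)S^nx$ and $I-R$ is $(1+\ell)$-Lipschitz, the last estimate follows. ∎

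**Lemma 5.** *If the orbit of $u$ is not relatively compact, there is $\varepsilon>0$ such that $\{n:\|S^nu-z\|\le\varepsilon\}$ has density zero for every $z\in H$.*

*Proof.* Choose $\rho>0$ so that no finite family of closed $2\rho$-balls covers the orbit. Choose $\varepsilon$ so that $\|x-y\|\le2\varepsilon$ implies $\|S^jx-S^jy\|\le\rho$ for all $j\ge0$.

Suppose that $E=\{n:\|S^nu-z\|\le\varepsilon\}$ has positive upper density. Then there is a finite maximal family $E+j_1,\dots,E+j_k$ of pairwise disjoint translates by nonnegative integers. By maximality, each $j\ge0$ satisfies $a+j=a'+j_i$ for some $a,a'\in E$ and some $i$. For a fixed $n_0\in E$,
$$\|S^{n_0+j}u-S^{n_0+j_i}u\|\le\|S^{n_0+j}u-S^{a+j}u\|+\|S^{a'+j_i}u-S^{n_0+j_i}u\|\le2\rho .$$
This contradicts the choice of $\rho$. ∎

Three published results will also be used.

**Lemma 6** (see [25]). *Every bounded Lipschitz function on $H$ is a uniform limit of functions with bounded Lipschitz gradient.*

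**Lemma 7** (see [26] for finite families and [27] in general). *Let $(P_i,B_i,v_i)\in H\times H\times\mathbb R$ satisfy*
$$v_i-v_j-\langle B_j,P_i-P_j\rangle-\frac1{2L}\|B_i-B_j\|^2\ge0\quad\text{for all }i,j. \tag{10}$$
*Then some convex $f$ on $H$ with $L$-Lipschitz gradient has $f(P_i)=v_i$ and $\nabla f(P_i)=B_i$.*

If the left side of (10) is at least $c\|P_i-P_j\|^2$ for a fixed $c>0$, then $f$ can be taken strongly convex. Indeed, (10) implies $\|B_i-B_j\|\le L\|P_i-P_j\|$. So for small $m>0$, the data obtained by subtracting $\frac m2\|\cdot\|^2$ satisfy (10) with $L-m$ in place of $L$.

**Lemma 8** (see [16, 17]). *If $\tau$ is an invertible measure preserving transformation of a probability space and $u_1,\dots,u_k\in L^\infty$, then the means of $\prod_{i=1}^ku_i\circ\tau^{in}$ converge in $L^2$.*

## 3. Weak Convergence Theorem

In the situation of Lemma 4, put $T_g=W_gG$. An *invariant section* is a norm continuous mapping $\phi:K\to C$ such that
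$$\phi(g_1g)=T_g\phi(g),\qquad g\in K .$$
Invariant sections will play the role of common solutions.

**Theorem 9.** *Suppose that every orbit of $S$ is relatively compact and that*
$$\sum_{n=1}^\infty(\alpha_n+\sigma_n+\gamma_n+c_n+\varepsilon_n^2)<\infty .$$
*Let $\{x_n\}$, $\{y_n\}$ be given by (3). Then there is an invariant section $\phi$ such that the almost periodic sequence $p_n=\phi(g_n)$ has the following properties.*

(i) *$x_n-p_n\rightharpoonup0$ and $y_n-Gp_n\rightharpoonup0$. In particular, the means of $\{x_n\}$ and $\{y_n\}$ converge weakly. These limits hold in norm if $S^N(C)$ is relatively compact for some $N$.*

(ii) *The residuals $x_n-y_n$ and $y_n-S^ny_n$ differ by norm null sequences from $p_n-Gp_n$ and $Gp_n-g_nGp_n$, respectively. The latter two sequences do not depend on $x_1$. They both vanish identically if and only if $\operatorname{Fix}(S)\cap\Gamma\ne\emptyset$.*

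*Remark 10.* We have $\varepsilon_n=0$ for retractions and for periodic mappings. The same is true for isometries with relatively compact orbits, since $R$ is then an idempotent isometry and hence the identity.

*Proof of Theorem 9.*

*Step 1.* There is a constant $M$ such that, for $x,u\in C$ and $d=(x-S^nx)-(u-S^nu)$,
$$\|V_nx-W_{g_n}u\|^2\le\|x-u\|^2-\frac\theta2\|d\|^2+e_n+M\varepsilon_n^2 . \tag{11}$$

Indeed, put $a=S^nx-g_nx$ and $b=S^nu-g_nu$. The monotone mapping $I-R$ takes the value $b$ at $S^nu$ and vanishes at $g_nx$. Hence $\langle b,S^nu-g_nx\rangle\ge0$, that is,
$$\langle b,S^nx-S^nu\rangle\le\langle a,b\rangle .$$
We have
$$V_nx-W_{g_n}u=(V_nx-V_nu)+\beta b,\qquad V_nx-V_nu=S^nx-S^nu+(1-\beta)d .$$
By (6), the left side of (11) is therefore at most
$$\|x-u\|^2-\theta\|d\|^2+e_n+2\|a\|\|b\|+2\|d\|\|b\|+\|b\|^2 .$$
Now use $2\|d\|\|b\|\le\frac\theta2\|d\|^2+\frac2\theta\|b\|^2$ and Lemma 4(iii).

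*Step 2.* The sequence $\{x_n\}$ determines an invariant section $\phi$. No summability is used in this step.

For $g\in K$ and $z\in C$, define
$$r(g,z)=\inf_U\ \limsup_{n\to\infty,\ g_n\in U}\|x_n-z\|^2,$$
where $U$ runs over the open neighborhoods of $g$. This function is upper semicontinuous in $g$ and Lipschitz in $z$. The parallelogram law gives
$$r\Big(g,\frac{z+z'}2\Big)\le\frac{r(g,z)+r(g,z')}2-\frac14\|z-z'\|^2 .$$
Thus $r(g,\cdot)$ has a unique minimizer $\phi(g)\in C$. Writing $r(g)$ for the minimum, we obtain
$$\|z-\phi(g)\|^2\le2\big(r(g,z)-r(g)\big). \tag{12}$$

For fixed $z$, inequality (9) and Lemma 4(iii) yield
$$\|x_{n+1}-T_{g_n}z\|\le\|x_n-z\|+o(1). \tag{13}$$
The mapping $h\mapsto T_hz$ is continuous, and $g_{n+1}\in g_1U$ exactly when $g_n\in U$. Therefore
$$r(g_1g,T_gz)\le r(g,z). \tag{14}$$

In particular, $r(g_1g)\le r(g)$. The function $r(\cdot)$ is upper semicontinuous, being an infimum of such functions. If the open set $\{r<c\}$ is nonempty, then for every $h\in K$ it contains $g_1^{-n}h$ for some $n\ge1$, and so $r(h)<c$. Hence $r(\cdot)$ is constant.

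It now follows from (14) that $T_g\phi(g)$ minimizes $r(g_1g,\cdot)$, which is the invariance equation. Continuity follows from (12):
$$\limsup_{h\to g}\|\phi(g)-\phi(h)\|^2\le2\limsup_{h\to g}\big(r(h,\phi(g))-r(g)\big)\le0 .$$

*Step 3.* Let $\psi$ be any invariant section and put $u_n=\psi(g_n)$. Then $\lim\|x_n-u_n\|$ exists, and the sequences
$$b_n=(x_n-Gx_n)-(u_n-Gu_n),\qquad d_n=(y_n-S^ny_n)-(Gu_n-S^nGu_n)$$
tend to zero in norm.

Indeed, $u_{n+1}=W_{g_n}Gu_n$. From (7), (8) and (11),
$$\|x_{n+1}-u_{n+1}\|^2\le\|x_n-u_n\|^2-\nu\|b_n\|^2-\frac\theta2\|d_n\|^2+e_n+M\varepsilon_n^2+4D\delta_n .$$
The last three terms are summable, which proves the claim. By continuity of $\psi$, we also have
$$r(g,\psi(g))=\lim_{n\to\infty}\|x_n-u_n\|^2,\qquad g\in K. \tag{15}$$

*Step 4.* The sequence $w_n=x_n-p_n$ tends weakly to zero.

Apply Step 3 to $\phi$ and put $\rho=\lim\|w_n\|^2$. By (8) and Lemma 4(iii),
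$$w_{n+1}-w_n=-b_n-\beta d_n+o(1)\to0 .$$
Take limits along an arbitrary free ultrafilter on $\mathbb N$, say $w_n\rightharpoonup w$ and $g_n\to g$. For each $k\ge0$, we then have $x_{n+k}\rightharpoonup z_k:=\phi(g_1^kg)+w$. Hence $z_k\in C$, and along the ultrafilter
$$\lim\|x_{n+k}-z\|^2=\rho-\|w\|^2+\|z_k-z\|^2,\qquad z\in H .$$
Use this identity on both sides of (13), at time $n+k$ and with $z=z_k$. It gives $z_{k+1}=T_{g_1^kg}z_k$.

The points $g_1^kg$ are dense in $K$. So $\phi+w$ takes values in $C$ and is an invariant section. By (15) and the minimizing property of $\phi(g)$,
$$\rho=r(g,\phi(g))\le r(g,\phi(g)+w)=\rho-\|w\|^2 .$$
Thus $w=0$.

*Step 5.* Assertions (i) and (ii) hold.

We have $y_n-Gp_n=w_n-b_n+o(1)\rightharpoonup0$. Also $y_n-Gp_n=S^ny_n-S^nGp_n+d_n$. If $S^N(C)$ is relatively compact, this sequence is relatively compact, so it tends to zero in norm, and so does $w_n$. This proves (i).

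Step 3 and Lemma 4(iii) describe the residuals in terms of any invariant section. Two almost periodic sequences whose difference tends to zero coincide. Hence all invariant sections give the same two residual sequences.

A common solution is a constant invariant section with zero residuals. Conversely, if both residual sequences vanish, then $p_{n+1}=p_n=:p$, with $Gp=p$ and $g_np=p$ for all $n$. Thus $p\in\Gamma$ and $Sp=Sg_1p=g_2p=p$. ∎

For small steps, the limit approximately minimizes $f$ over $\operatorname{Fix}(S)$ in the following sense.

**Proposition 11.** *Under the hypotheses of Theorem 9, let $\lambda L\le1$ and let $\bar y_\lambda$ be the weak limit of the means of $\{y_n\}$. Then $\operatorname{Fix}(S)\ne\emptyset$ and $f(\bar y_\lambda)\le\inf_{\operatorname{Fix}(S)}f$. As $\lambda\to0$ with $\beta$ fixed, every weak cluster point of $\bar y_\lambda$ minimizes $f$ over $\operatorname{Fix}(S)$.*

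*Proof.* Since $g_1=SR=Rg_1$, we have $\operatorname{Fix}(g_1)=\operatorname{Fix}(S)$. This set is nonempty by Browder's fixed point theorem, applied to the nonexpansive mapping $W_{g_1}$. Let $p$ belong to it.

For $y=Gx$, the projection inequality, convexity and the descent lemma give
$$\langle x-y,y-p\rangle\ge\lambda\big(f(y)-f(p)\big)-\tfrac12\|x-y\|^2 .$$
Equivalently, $\|y-p\|^2\le\|x-p\|^2-2\lambda(f(y)-f(p))$. Put $\psi=G\phi$ and $a(g)=\|\psi(g)-g\psi(g)\|$. Lemma 4(ii) yields
$$\|\phi(g_1g)-p\|^2\le\|\phi(g)-p\|^2-2\lambda\big(f(\psi(g))-f(p)\big)-\theta a(g)^2 .$$
Integrate over $K$. Since $\bar y_\lambda=\int\psi$, Jensen's inequality gives $f(\bar y_\lambda)\le f(p)$. We also get $\int a^2=O(\lambda)$.

As $\|x-Gx\|=O(\lambda)$ uniformly on $C$, we have $\|\psi(g_1g)-\psi(g)\|\le a(g)+O(\lambda)$. Moreover,
$$\|\psi(g)-g_1\psi(g)\|\le a(g_1g)+(1+\ell)\|\psi(g_1g)-\psi(g)\|+\ell a(g).$$
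Thus $\int\|(I-g_1)\psi\|=O(\sqrt\lambda)$. By monotonicity of $I-g_1$,
$$\langle z-g_1z,z-\bar y_\lambda\rangle\ge-O(\sqrt\lambda),\qquad z\in C .$$
A weak cluster point $y^*$ therefore satisfies $\langle z-g_1z,z-y^*\rangle\ge0$. Taking $z=y^*+t(g_1y^*-y^*)$ and letting $t\downarrow0$ gives $g_1y^*=y^*$. Finally, $f(y^*)\le f(p)$ by weak lower semicontinuity. ∎

No slower monotone rate can replace square summability in Theorem 9.

**Theorem 12.** *Let $0<\lambda L<2$ and $0<\beta<1$. Let $\{b_n\}$ be a nonincreasing null sequence with $\sum b_n^2=\infty$. On $C=[-1,1]\times[0,1]$ there are a nonexpansive $S$ with $\varepsilon_n\le b_n$ and a convex $f$ satisfying (4) such that, in the basic method, the means of $\{x_n\}$ and $\{y_n\}$ diverge for every starting point.*

*Proof.* We may assume $b_1\le1$. For $n\ge0$, put
$$t_n=\sum_{k>n}(1-n/k)(b_k-b_{k+1}).$$
This sequence is positive and convex, and $b_{2n}/2\le t_n\le b_n$ for $n\ge1$. Hence it decreases strictly to zero and $\sum t_n^2=\infty$.

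Define $h(0)=0$ and $h(t_n)=t_{n+1}$, interpolate linearly, and put $h=t_1$ on $[t_0,1]$. All slopes lie in $[0,1]$. Thus $S(s,t)=(s,h(t))$ is nonexpansive, $A=[-1,1]\times\{0\}$, and $\varepsilon_n=h^n(1)=t_n$.

Let $a$ be a smooth function with $|a|,|a'|,|a''|\le1$, to be chosen below. With $c=L/64$ and $d=t-1+\beta$, set
$$f(s,t)=\frac L4t^2-Mt+c\,d^2\Big(\frac{s^2}2-s\,a\big(\log(1/|d|)\big)\Big),$$
where the last term is zero at $d=0$. This function is $C^1$. At points of $C$ with $d\ne0$,
$$f_{ss}=cd^2,\qquad |f_{st}|\le5c|d|,\qquad 25c\le f_{tt}\le39c .$$
Its Hessian therefore lies between $0$ and $LI$. Hence $I-(2/L)\nabla f$ is nonexpansive on $C$, which gives (4) and convexity. Choose $M$, independently of $a$, so that $t-\lambda f_t\ge1$ on $C$.

The second coordinate of every $y_n$ is now $1$. For $n\ge2$, put $d_n=\beta t_{n-1}$ and $\tau_n=\lambda cd_n^2\in(0,1)$. Then $x_n=(s_n,1-\beta+d_n)$ and $y_n=(s_{n+1},1)$, where
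$$s_{n+1}=(1-\tau_n)s_n+\tau_n\,a\big(\log(1/d_n)\big).$$
The numbers $d_n$ and $\tau_n$ do not depend on $a$ or on $x_1$, and $\sum\tau_n=\infty$.

Choose integer intervals $[M_j,N_j]$ successively, and let $a=(-1)^j$ on $[\log(1/d_{M_j}),\log(1/d_{N_j})]$. Take $M_j$ large enough to allow a transition from the preceding value within the bounds on $a'$ and $a''$. For $M_j\le n\le N_j$,
$$|s_{n+1}-(-1)^j|\le2\prod_{i=M_j}^n(1-\tau_i).$$
So $N_j$ can be chosen to make the $N_j$th mean of $\{s_n\}$ lie within $1/j$ of $(-1)^j$, for every starting point. ∎

## 4. Strong Convergence Theorem

For strongly convex functionals no rate is needed, and the admissible mappings $S$ can be identified exactly.

**Theorem 13.** *Fix $\lambda>0$ and $\beta\in(0,1-\kappa)$. The following are equivalent.*

(a) *Every orbit of $S$ is relatively compact.*

(b) *For every $\mu\in[0,1]$ and every strongly convex $f$ satisfying (4) with $\lambda L<2$, there is an almost periodic sequence $\{p_n\}\subset C$ such that (3) satisfies $\|x_n-p_n\|\to0$ and $\|y_n-Gp_n\|\to0$, for all starting points and all admissible null sequences $\alpha_n,\sigma_n$.*

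(c) *For every strongly convex $f$ on $H$ with $L$-Lipschitz gradient and $\lambda L<1$, the basic method has a starting point for which the means of $\{y_n\}$ converge weakly.*

*Proof.* Assume (a). Step 2 of Theorem 9 provides an invariant section $\phi$. Put $p_n=\phi(g_n)$. Apply (9) with $z=p_n$, and Lemma 4(iii) to the compact set $G\phi(K)$. For any run of (3), this gives
$$\|x_{n+1}-p_{n+1}\|\le q\|x_n-p_n\|+o(1).$$
Since $q<1$, (b) follows. Clearly (b) implies (c).

Suppose now that the orbit of some $u\in C$ is not relatively compact. We show that (c) fails.

*Step 1.* There are long blocks of times at which the points $\xi_n=V_{n-1}u$, $n\ge2$, lie in separated sets.

By Lemma 5, there is $\varepsilon>0$ such that $\{\xi_n\}$ visits each closed $\varepsilon$-ball with density zero. We can therefore choose $1=N_0<N_1<\cdots$ so that the sets
$$I_j=\{n\in(N_{j-1},N_j]:\ \|\xi_n-\xi_m\|>\varepsilon\text{ for all }2\le m\le N_{j-1}\}$$
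satisfy $|I_j|/N_j\to1$. Let $B=\{\xi_n:n\in I_j,\ j\text{ odd}\}$. Then $\operatorname{dist}(\xi_n,B)\ge\varepsilon$ whenever $n\in I_j$ with $j$ even.

*Step 2.* We define two functionals.

Apply Lemma 6 to $\min\{\operatorname{dist}(\cdot,B),\varepsilon\}$ and compose with a scalar cutoff. This gives a function $\chi:H\to[0,1]$ with bounded Lipschitz gradient, equal to $1$ where $\operatorname{dist}(\cdot,B)\le\varepsilon/3$ and to $0$ where $\operatorname{dist}(\cdot,B)\ge2\varepsilon/3$.

For $v\in H$, put $k_v(x)=\chi(x)\langle v,x-u\rangle$. Since $\chi$ has bounded support, the supremum norm and the Lipschitz constant of $\nabla k_v$ are at most $M\|v\|$, with $M\ge1$ independent of $v$.

Choose $u'\in C\setminus\{u\}$ and $0<\eta\le1/(8M)$. Let $v=t(u'-u)$, where $0<t\le1/2$ and $M\|v\|\le\eta/2$. Define
$$f^0(x)=\frac{1-\eta}{2\lambda}\|x-u\|^2,\qquad f=f^0-\frac1\lambda k_v .$$
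Both functionals are admissible in (c). Their gradient projection mappings on $C$ are
$$G^0x=\eta x+(1-\eta)u,\qquad Gx=P_C\big(G^0x+\nabla k_v(x)\big).$$

*Step 3.* For small $\eta$, one of these functionals violates (c).

Let $(x_n^0,y_n^0)$ and $(x_n,y_n)$ be corresponding runs. We have $\|y_n-u\|\le\eta(D+1)$. By equicontinuity, we may fix $\eta$ so small that $\|x_n-\xi_n\|<\varepsilon/3$ for all $n\ge2$.

For $n\in I_j$, it follows that $\nabla k_v(x_n)$ equals $v$ if $j$ is odd and $0$ if $j$ is even. In both cases $G^0x_n+\nabla k_v(x_n)\in C$ by convexity. Hence, for $n\in I_j$,
$$y_n-y_n^0=\eta(x_n-x_n^0)+\begin{cases}v,&j\text{ odd},\\0,&j\text{ even}.\end{cases}$$
On the other hand, (6) gives, for every $n$,
$$\|x_{n+1}-x_{n+1}^0\|\le\eta\|x_n-x_n^0\|+M\|v\|+\sqrt{e_n}.$$
So $\limsup\eta\|x_n-x_n^0\|\le\|v\|/4$.

Thus $\langle y_n-y_n^0,v\rangle$ is at least $\frac23\|v\|^2$ on late odd blocks and at most $\frac13\|v\|^2$ on late even blocks. Its means diverge, so the means of $\{y_n\}$ or of $\{y_n^0\}$ have no weak limit. For a fixed strongly convex functional, (9) shows that any two runs differ by a norm null sequence. The divergence therefore holds for every starting point. ∎

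**Corollary 14.** *Consider the basic method with fixed $\lambda$ and $\beta$, and functionals satisfying (4) with $\lambda L<1$.*

(i) *The sequences $\{x_n\}$ and $\{y_n\}$ converge weakly for every strongly convex $f$ if and only if $\{S^nu\}$ converges in norm for every $u\in C$. In that case they converge in norm.*

(ii) *If $S$ is an isometry, the means of $\{x_n\}$ and $\{y_n\}$ converge weakly for every convex $f$ and every starting point if and only if all orbits of $S$ are relatively compact.*

*Proof.* If $S^n$ converges pointwise, then $K$ is trivial and $\{p_n\}$ is constant.

Conversely, assume weak convergence. By Theorem 13, the orbits are relatively compact and $\{p_n\}$ is constant, so the convergence is in norm. For the functional $f^0$ above, let $y=\lim y_n$. Then $\|y-u\|\le\eta D$, and $\beta S^ny_n=x_{n+1}-(1-\beta)y_n$ converges. By equicontinuity, $\{S^ny\}$ converges. Letting $\eta\to0$ and using equicontinuity again shows that $\{S^nu\}$ is Cauchy. This proves (i).

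Part (ii) follows from Theorems 9 and 13 and Remark 10. ∎

Some firmly nonexpansive mappings have orbits that converge weakly but not in norm [28, 29]. For such a mapping, every sequence $\{S^nu\}$ converges weakly. Yet Theorem 13 supplies a strongly convex $f$ for which the basic method does not converge weakly even in the mean.

## 5. Mean Convergence Theorem without Compactness

Noncompact orbits can be allowed if the class of functionals is restricted.

**Theorem 15.** *Let $\tau$ be an invertible measure preserving transformation of a probability space $X$. Let $H=L^2(X)$, $C=\{x:0\le x\le1\}$, $Sx=x\circ\tau$ and*
$$f(x)=\int_XF(\omega,x(\omega))\,d\omega .$$
*Assume that $F$ is measurable, $F(\cdot,0)=0$, and $\partial_tF(\cdot,0)$ is bounded. Assume also that each $F(\omega,\cdot)$ is $L_0$-strongly convex with $L$-Lipschitz derivative, where $L_0>0$ and $\lambda L<2$. Then, in the basic method, the means of $\{x_n\}$ and $\{y_n\}$ converge in norm.*

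*Proof.* The mappings $h_\omega(t)=P_{[0,1]}(t-\lambda\partial_tF(\omega,t))$ have a common Lipschitz constant $q<1$. They define a measurable mapping from $X$ into the compact metric space $Y$ of $q$-Lipschitz self-maps of $[0,1]$. The iteration reads
$$y_n(\omega)=h_\omega(x_n(\omega)),\qquad x_{n+1}(\omega)=(1-\beta)y_n(\omega)+\beta y_n(\tau^n\omega).$$

Fix $k$ and let $n>k$. Restarting from $0$ at time $n-k$ changes $x_n$ and $y_n$ by at most $q^k$ in $L^\infty$. The restarted values at $\omega$ are continuous functions, independent of $n$, of the finitely many points
$$h_{\tau^{in-j}\omega}\in Y,\qquad 0\le i\le k,\quad 0\le j\le k^2 .$$
By the Stone–Weierstrass theorem, these values can be approximated uniformly in $n$ and $\omega$ by finite sums of products $\prod_{i=0}^ku_i(\tau^{in}\omega)$ with $u_i\in L^\infty$. The means of these products converge by Lemma 8. Convergence of means is preserved under uniform approximation. ∎

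*Remark 16.* Conversely, Lemma 8 can be deduced from Theorem 15 for quadratic integrands. So any proof of Theorem 15 also proves the multiple ergodic theorem.

Take $x_1=0$ and $h_\omega(t)=s\,a(\omega)t+b(\omega)$, where $0\le a\le1$, $0\le b\le\frac12$ and $0<s\le\frac12$. Regarding $a$ as a multiplication operator,
$$x_{n+1}=\sum_{j=0}^{n-1}s^jZ_{n,j},\qquad Z_{n,j}=V_naV_{n-1}\cdots aV_{n-j}b,\qquad 0\le Z_{n,j}\le1 .$$
By induction on $j$, the means of $\{Z_{n,j}\}_n$ converge: subtract the lower terms, divide by $s^j$, and let $s\to0$.

It suffices to treat $0\le u_1,\dots,u_k\le1$. For a prime $M>k+1$, replace $\tau$ by its product with the shift on $\mathbb Z/M\mathbb Z$. For all but at most $k^2$ residues $r$, the numbers $r_i=ir-\binom i2$, $0\le i\le k$, are distinct modulo $M$. Fix such an $r$, and put
$$a_i=\big(u_i\circ\tau^{\binom i2}\big)\otimes1_{\{r_i\}},\qquad b=a_k/2 .$$
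Apply inclusion–exclusion to $Z_{n,k-1}$ with $a=\sum_{i\in I}a_i$ and $I\subset\{1,\dots,k-1\}$. This shows that the means of
$$\sum_\pi V_na_{\pi(1)}V_{n-1}\cdots a_{\pi(k-1)}V_{n-k+1}b$$
converge, where $\pi$ runs over the permutations of $\{1,\dots,k-1\}$.

Expand each $V_m$ and restrict to $X\times\{0\}$. Terms containing an identity factor vanish, because the supports are disjoint. In the other terms, the factor $b$ forces $n\equiv r$, and then $\pi$ must be the identity. What remains is
$$\tfrac12\beta^k\,1_{\{n\equiv r\}}\prod_{i=1}^ku_i\circ\tau^{in}.$$
Summing over the admissible $r$ and letting $M\to\infty$ gives Lemma 8.

## 6. The Extragradient Correction

We return to (2), with $\lambda_n=\lambda$, $\beta_n=\beta$, $\mu_n=1$ and $\alpha_n=\sigma_n=0$:
$$\begin{aligned}
y_n&=P_C(x_n-\lambda\nabla f(x_n)),\\
t_n&=P_C(x_n-\lambda\nabla f(y_n)),\\
x_{n+1}&=(1-\beta)t_n+\beta S^nt_n .
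\end{aligned}\tag{16}$$
If $S$ is an orthogonal projection and $f$ is strongly convex, the basic method iterates a strict contraction. For the same kind of data, (16) can reproduce every sufficiently small $C^2$ perturbation of the identity.

**Theorem 17.** *Let $0<\lambda L<1$ and $0<\beta<1$, and let $B$ be the closed unit ball of $\mathbb R^k$. There are $\delta>0$, a closed ball $C\subset\mathbb R^{2k+1}$, an orthogonal projection $S$ onto an affine subspace through its center, and an injective affine mapping $\iota:B\to C$ with the following property. For every $C^2$ mapping $\Phi:B\to B$ with $\|\Phi-I\|_{C^2}\le\delta$, there is a strongly convex $f$ on $\mathbb R^{2k+1}$ with $L$-Lipschitz gradient for which (16) satisfies*
$$x_1=\iota(z)\quad\Longrightarrow\quad x_{n+1}=\iota(\Phi^nz),\qquad z\in B,\ n\ge1 .$$

*Proof.* Rescale $f$ so that $\lambda=1$ and $L<1$. We prescribe $f$ and its gradient on two sheets, one carrying the points $x_n$ and the other the points $y_n$.

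*Step 1.* We define the data in the first $2k$ coordinates.

Choose $a>0$ so small that $a'=\beta a/(1-\beta)$ satisfies $a+a'/L<L/4$. Put
$$\xi(z)=(z,az),\qquad b(z)=\xi(z)-\Big(\Phi z,\frac{a\,\Phi z}{1-\beta}\Big),$$
$$b_0(z)=(0,-a'z),\qquad \eta_0(z)=\xi(z)-\frac L4(z,z).$$
Thus $b=b_0$ when $\Phi=I$. Define $\eta(z)\in\mathbb R^{2k}$ by the linear equations
$$D\xi^{\mathsf T}\eta(z)=D\xi^{\mathsf T}\eta_0(z)=c_1z,\qquad Db(z)^{\mathsf T}\eta(z)=Db_0^{\mathsf T}\eta_0(z)=c_2z,$$
where $c_1,c_2$ are the resulting scalars. The square matrix $(D\xi,Db_0)$ is invertible. So for small $\delta$ the solution is unique, and $\|\eta-\eta_0\|_{C^1}=O(\delta)$.

The two families of data (point, gradient, value) are
$$\Big(\xi,\ \xi-\eta,\ \tfrac12\|\xi\|^2-\tfrac{c_1}2\|z\|^2\Big),\qquad \Big(\eta,\ b,\ \langle b,\eta\rangle-\tfrac{c_2}2\|z\|^2\Big).$$

*Step 2.* Each family satisfies (10) with a quadratic margin.

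Write either family as $(P,U,v)$, and let $P_0,U_0$ be the linear mappings obtained for $\Phi=I$. The equations defining $\eta$ give $dv=\langle U,dP\rangle$. Hence, for $z,z+h\in B$,
$$v(z+h)-v(z)-\langle U(z),P(z+h)-P(z)\rangle=\int_0^1\langle U(z+th)-U(z),DP(z+th)h\rangle\,dt .$$
The left side of (10) is therefore
$$\tfrac12\big(\langle U_0h,P_0h\rangle-L^{-1}\|U_0h\|^2\big)+O(\delta)\|h\|^2 .$$
For the two families, the expression in parentheses equals, respectively,
$$\Big(\frac L4(1+a)-\frac L8\Big)\|h\|^2\qquad\text{and}\qquad a'\Big(\frac L4-a-\frac{a'}L\Big)\|h\|^2 .$$
Both coefficients are positive. This proves the claim for small $\delta$.

*Step 3.* One more coordinate makes the two families compatible.

Let $c=L/2$. Place the first family at height $s=\Lambda$ and the second at height $s=(1-c)\Lambda$. Add to the data the value and derivative of $cs^2/2$.

Within a family, (10) is unchanged. Between the families, its left side gains $c^3\Lambda^2/4$, while all other terms are bounded independently of $\Lambda$ and $\Phi$. For large fixed $\Lambda$, Lemma 7 and the observation after it provide a strongly convex $f$ with these data.

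*Step 4.* The iteration reproduces $\Phi$.

Define $\Lambda'$ by $(1-\beta)(1-c+c^2)\Lambda+\beta\Lambda'=\Lambda$. Put $S(z,w,s)=(z,0,\Lambda')$ and $\iota(z)=(\xi(z),\Lambda)$. For $x=\iota(z)$, the prescribed gradients give
$$y=x-\nabla f(x)=\big(\eta(z),(1-c)\Lambda\big),$$
$$t=x-\nabla f(y)=\Big(\Phi z,\frac{a\,\Phi z}{1-\beta},(1-c+c^2)\Lambda\Big).$$
Hence $(1-\beta)t+\beta St=\iota(\Phi z)$.

Let $C$ be a ball centered at $(0,0,\Lambda')$ that contains all these points, for all admissible $\Phi$. Then $S(C)\subset C$, $S^n=S$, and the projections in (16) are inactive. ∎

*Remark 18.* For small $t$, the time-$t$ map of any smooth flow preserving $B$ is an admissible $\Phi$. Consider Bowen's planar flow with an attracting heteroclinic cycle between two saddles. The time averages of an orbit approaching the cycle diverge [30]. The same holds for the sampled orbit, because all but a vanishing fraction of its time is spent near the saddles. Thus, for every $\lambda L\in(0,1)$ and $\beta\in(0,1)$, the means of (16) can diverge in $\mathbb R^5$, with $f$ strongly convex and $S$ an orthogonal projection.
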